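# A Short Proof of the Optimality of Atomic Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased sparsification lowers the cost of sending a gradient, at the price of added variance. The main theorem of Wang, Sievert, Charles, Liu, Wright and Papailiopoulos on ATOMO describes the sampling probabilities that minimize this variance under a sparsity budget. We prove the whole theorem from one observation with a one-line proof: the variance drops whenever every probability moves toward its proportional share of the budget. One application gives the lower bound and its equality case. A second shows that oversized atoms must always be sent. The argument uses only arithmetic and the recursion already present in the ATOMO algorithm, and it also shows that this algorithm returns the unique optimum.

## 1 Introduction

Workers in a distributed training system can spend much of their time exchanging gradients. One remedy is to send a random subset of a gradient's components, rescaled to keep the message unbiased [8, 13]. Wang et al. [12] developed this idea for any decomposition into unit vectors, called atoms. Their method, ATOMO, covers coordinate sampling, singular value sampling and several quantization schemes.

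Its guarantees rest on one result, Theorem 5 of [12]. If sampling each atom in proportion to the size of its coefficient gives valid probabilities, then this choice is optimal. If it does not, the variance exceeds the value predicted by the proportional rule, and the largest atom should be sent with certainty. The original proof treats the first case with the Cauchy–Schwarz inequality. The second case takes an auxiliary lemma on balanced subsets and an induction with several cases.

**Our Contributions.** We derive both cases from a single comparison. Let $u$ be the proportional allocation, whether or not its entries are valid probabilities. An allocation improves when each of its coordinates moves toward $u$ and the total stays fixed. Moving all the way gives the lower bound. If $u_j>1$, we move only until the $j$-th probability reaches 1.

The proof needs no Cauchy–Schwarz inequality, derivatives, KKT conditions or compactness. It never constructs the threshold at which probabilities are clipped. Appendix A contains it in full and relies on no outside result.

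**Relation to Prior Work.** The underlying optimization problem is classical, and we claim only a simpler proof. Without upper bounds it is Neyman's allocation problem [9]. Konečný and Richtárik [8] treated the balanced case for sparsification. The version with upper bounds, or a close variant, is solved through the KKT conditions in [1, 13, 14] and in Appendix B of [12].

The shortest earlier argument we know is that of Duffield, Lund and Thorup for threshold sampling [4], restated in [5, Section 3.1]. It minimizes a Lagrangian one coordinate at a time and then tunes the multiplier to meet the budget. Our proof differs in two ways. First, nothing is tuned, since every comparison is with the explicit vector $u$. Second, one comparison yields both the lower bound and the structure of the optimum. Section 4 compares the arguments in detail.

Our ingredients also have precedents. Adding a multiple of the budget constraint to the objective is the usual Lagrangian device [6]. The case $p=u$ of our identity (4) is the textbook formula for the cost of deviating from Neyman allocation [3, Chapter 5A]. Exchange arguments are standard in resource allocation [7]. Fixing a variable at a violated bound and solving the remaining problem is the pegging method [2], whose treatment in [10, Section 3.2] compares multipliers.

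## 2 Problem Setup

Let $a_1,\dots,a_n$ be unit vectors in a real inner product space, not necessarily orthogonal, and let $g=\sum_i\lambda_ia_i$. As in [12, Appendix B], we discard atoms whose coefficient is zero, so every $\lambda_i\neq0$. Our Appendix B covers the case where they are kept.

Given independent $t_i\sim\mathrm{Bernoulli}(p_i)$, the sparsified vector is

$$\widehat g=\sum_{i=1}^n\frac{\lambda_it_i}{p_i}\,a_i. \tag{1}$$

Fix a real budget $s$ with $0<s\le n$. Call $p$ *feasible* if $0<p_i\le1$ for all $i$ and $\sum_ip_i=s$. Write

$$f(p)=\sum_{i=1}^n\frac{\lambda_i^2}{p_i},\qquad C=\sum_{i\ne k}\lambda_i\lambda_k\langle a_i,a_k\rangle.$$

**Lemma 1.** *The estimator (1) satisfies $\mathbb E[\widehat g]=g$ and $\mathbb E\|\widehat g\|^2=f(p)+C$.*

Since $C$ does not depend on $p$, the best probabilities are the solutions of

$$\min\{f(p): p\text{ feasible}\}. \tag{2}$$

## 3 Optimal Sparsification: Moving Toward the Proportional Allocation

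Define the *proportional allocation* $u$ by

$$u_i=c|\lambda_i|,\qquad c=\frac{s}{\|\lambda\|_1}. \tag{3}$$

Its entries sum to $s$, and $f(u)=\|\lambda\|_1^2/s$. In this notation, the procedure of [12] is the following recursion.

> **Algorithm 1: ATOMO probabilities, in recursive form**
>
> **Input:** nonzero coefficients $\lambda_1,\dots,\lambda_n$ and a budget $0<s\le n$.
>
> 1. Compute $u$ from (3), and choose $j$ maximizing $|\lambda_j|$.
> 2. If $u_j\le1$, return $u$.
> 3. Otherwise set $p_j=1$. Obtain the remaining entries by running the algorithm on the other $n-1$ coefficients with budget $s-1$. Return $p$.

**Definition 1** ([12]). The decomposition is *$s$-unbalanced at entry $j$* if $u_j>1$. It is *$s$-balanced* if there is no such entry, that is, if $u$ is feasible.

Say that $p$ lies *between* $q$ and $u$ if every $p_i$ belongs to the closed interval with endpoints $q_i$ and $u_i$. Our comparison lemma places no upper bound on the entries.

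**Lemma 2.** *Let $p$ and $q$ be positive vectors, each with sum $s$. If $p$ lies between $q$ and $u$, then $f(p)\le f(q)$, with equality if and only if $p=q$.*

The choice $p=u$ settles the balanced case. Now suppose that $q_j<1<u_j$. Because $q$ and $u$ have the same sum, the coordinates where $q$ exceeds $u$ hold more than enough surplus to raise $q_j$ to 1. This transfer moves both the donors and the recipient toward $u$, which gives the next lemma.

**Lemma 3.** *Suppose that $u_j>1$ and that $q$ is feasible with $q_j<1$. Then some feasible $p$ has $p_j=1$ and $f(p)<f(q)$.*

Together these lemmas give Theorem 5 of [12], along with uniqueness and the correctness of the algorithm.

**Theorem 4.** *Let $\widehat g$ be given by (1), with $p$ feasible.*

1. *If the decomposition is $s$-balanced, then*
$$\mathbb E\|\widehat g\|^2\ge\frac{\|\lambda\|_1^2}{s}+C,$$
*and equality holds exactly when $p_i=s|\lambda_i|/\|\lambda\|_1$ for all $i$.*

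2. *If the decomposition is $s$-unbalanced, then*
$$\mathbb E\|\widehat g\|^2>\frac{\|\lambda\|_1^2}{s}+C.$$
*The minimum over feasible $p$ is attained. The minimizer has $p_j=1$ at every unbalanced entry $j$, and in particular at every $j$ maximizing $|\lambda_j|$.*

*In both cases the minimizer is unique, and Algorithm 1 returns it.*

## 4 Relation to Threshold Sampling and Neyman Allocation

We now compare the proof with two earlier treatments of problem (2), and show how their optimality results follow from our lemmas.

### 4.1 Threshold sampling

Duffield, Lund and Thorup [4, 5] use the fact that $\lambda_i^2/x+\tau^2x$ is minimized over $0<x\le1$ at $x=\min(1,|\lambda_i|/\tau)$. These values solve (2) once $\tau$ is chosen to make their sum $s$.

Given $\tau$, that verification is very short. To obtain Theorem 4 from it, one must also show that $\tau$ exists, compare it with $\|\lambda\|_1/s$, prove the lower bound with its equality case, and check that Algorithm 1 finds $\tau$. Table 1 lists the steps of each route.

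| Claim | Wang et al. [12] | Threshold route [5, 8, 14] | This paper |
|---|---|---|---|
| Lower bound and equality case | Cauchy–Schwarz and its equality case | Cauchy–Schwarz and its equality case | Lemma 2 with $p=u$ |
| Unbalanced entries receive probability 1 | Lemma on balanced subsets, then an induction with cases | Constrained scalar minimization, existence of $\tau$, and a bound on $\tau$ | Lemma 2 after one transfer |
| Algorithm 1 is optimal | Recursion | Monotonicity of the trial thresholds along the recursion | Recursion |

*Table 1: Ingredients of three proofs of Theorem 4.*

The saving is largest against [12]. Against the threshold route it is smaller: every step concerning $\tau$ disappears, and one factorization replaces both Cauchy–Schwarz and the scalar minimization.

Lemma 2 also contains the optimality of threshold sampling. Its proof never uses the value of $c$, so we may take $c=1/\tau$. The vector with entries $\min(1,c|\lambda_i|)$ lies between $(c|\lambda_i|)_i$ and every feasible $q$. It is therefore optimal whenever its sum is $s$.

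### 4.2 Recursive Neyman allocation

In survey sampling, the bounds $p_i\le1$ become $p_i\le b_i$, where $b_i>0$ and $0<s<\sum_ib_i$. The recursive Neyman algorithm fixes $p_j=b_j$ at all entries with $u_j\ge b_j$ and repeats on the rest. Wesołowski, Wieczorkowski and Wójciak [14] proved it optimal using the KKT conditions and a monotonicity lemma.

Our proof applies with $b_j$ in place of 1. If $u_j=b_j$, the fraction $\theta$ in Appendix A.3 may equal 1, but the new entries remain positive because $p_i\ge\min(q_i,u_i)$. The induction in Appendix A.4 then gives a unique minimizer, which has $p_j=b_j$ whenever $u_j\ge b_j$. Its other entries must solve the remaining problem, so the algorithm is correct.

## 5 Conclusion

We have shown that the optimality theorem for ATOMO follows from one comparison: moving toward the proportional allocation lowers the variance. The balanced and unbalanced cases differ only in how far the constraints allow us to move. The theorem keeps its full strength, so its applications in [12] to quantization and to singular value sparsification carry over unchanged.

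## A Proof of results

### A.1 Proof of Lemma 1

We have $\mathbb E[t_i]=\mathbb E[t_i^2]=p_i$, and $\mathbb E[t_it_k]=p_ip_k$ for $i\ne k$. Substitute these into (1) and into the expansion of $\langle\widehat g,\widehat g\rangle$, using $\|a_i\|=1$. ∎

### A.2 Proof of Lemma 2

Since $u_i^2=c^2\lambda_i^2$ and $\sum_i(q_i-p_i)=0$,

$$c^2\bigl(f(q)-f(p)\bigr)=\sum_{i=1}^n(q_i-p_i)\left(1-\frac{u_i^2}{p_iq_i}\right). \tag{4}$$

If $p_i\ne q_i$, then either $u_i\le p_i<q_i$ and both factors are positive, or $q_i<p_i\le u_i$ and both are negative. ∎

### A.3 Proof of Lemma 3

Let $e_i=\max(q_i-u_i,0)$ be the surplus at $i$. Then $e_j=0$, and

$$\sum_ie_i\ \ge\ \sum_{i\ne j}(q_i-u_i)\ =\ u_j-q_j\ >\ 1-q_j.$$

Hence $\theta=(1-q_j)/\sum_ie_i$ lies in $(0,1)$. Set

$$p_j=1,\qquad p_i=q_i-\theta e_i\quad(i\ne j).$$

The total is unchanged and $0<p_i\le q_i$ for $i\ne j$, so $p$ is feasible. It lies between $q$ and $u$ and differs from $q$. Lemma 2 gives $f(p)<f(q)$. ∎

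### A.4 Proof of Theorem 4

By Lemma 1, it suffices to study $f$. For every feasible $q$, Lemma 2 with $p=u$ gives

$$f(q)\ge f(u)=\frac{\|\lambda\|_1^2}{s},$$

with equality exactly when $q=u$. Since $u$ is feasible exactly in the balanced case, this proves all claims about that case, as well as the strict inequality in part 2.

For the remaining claims, induct on $n$. The case $n=1$ is always balanced. Let $j$ be any entry with $u_j>1$, so that $1<s\le n$. By Lemma 3, we need only minimize over feasible vectors with $p_j=1$. Up to the constant $\lambda_j^2$, this is problem (2) for the other $n-1$ coefficients with budget $s-1$. By induction that problem has a unique minimizer, which Algorithm 1 returns. So (2) has a unique minimizer, and its $j$-th entry is 1. For the index $j$ chosen by the algorithm, it is the vector assembled in step 3. ∎

## B Zero coefficients

The recursion in Algorithm 1, which also appears in survey sampling [11, Section 2.10], is stated for nonzero weights. Here we check that discarding zero coefficients loses nothing. Suppose that $\lambda$ has exactly $m$ nonzero entries, where $1\le m<n$, and read any quotient with numerator zero as zero.

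Lemma 2 still holds, even if $p_i=0$ is allowed where $\lambda_i=0$, because such an index contributes $q_i-p_i\ge0$ to (4). The proof of Lemma 3 is unchanged. Thus both inequalities of Theorem 4 and the equality condition remain valid, and every minimizer has $p_j=1$ at each unbalanced entry.

It remains to consider whether the minimum is attained.

1. If $s>m$, a minimizer assigns probability 1 to each nonzero coefficient and $(s-m)/(n-m)$ to each of the others.
2. If $s\le m$, all mass on zero coefficients can be moved to nonzero ones without exceeding 1, and any such move lowers $f$. No minimizer then exists under the strict constraint $p_i>0$. If $p_i=0$ is permitted where $\lambda_i=0$, as in [12, Appendix B], the minimizer is the one Theorem 4 gives for the $m$ nonzero coefficients.
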